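# The Price of Unknown Effects in Mixed-Effect Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-effect bandits are meant for problems with far more actions than rounds, yet their regret bounds are vacuous in that regime. We study how much reward an agent must lose against the Bayes-optimal agent that knows the shared effect parameters, and determine the worst-case loss up to logarithmic factors. With $L$ effects, a large number $K$ of actions, $n$ rounds, and nondegenerate i.i.d. contexts of fixed dimension, it is $\tilde\Theta\big((L\min\{L,\log K\})^{1/3}n^{2/3}\big)$. The upper bound comes from a black-box reduction that runs any policy requiring the effects without knowing them. The lower bound shows that the $\sqrt n$ term that earlier analyses attribute to learning the effects is not the actual cost of learning them. Without contexts, and with a geometric horizon, the loss drops to $\tilde\Theta\big(\sqrt{nL\min\{L,\log K\}}\big)$ and an explicit index policy attains it.

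## 1 INTRODUCTION

In a *contextual bandit* (Lattimore and Szepesvári, 2020), an agent repeatedly sees a context, picks one of $K$ actions, and collects a random reward. When $K$ is large, it cannot afford to learn the actions one at a time. The *mixed-effect model* of Aouali et al. (2023) writes each $d$-dimensional action parameter as a known combination of $L$ unknown *effect parameters*, plus an independent deviation. They show that Thompson sampling (TS) has Bayes regret $\tilde O(\sqrt{nd(K+L)})$ in $n$ rounds, and interpret the part that depends on $L$ as the cost of learning the effects. Two of their motivating examples show what this leaves open.

**Ad placement:** An action is a slate of $M$ out of $L$ items, so $K\approx L^M$ exceeds any realistic horizon and the bound is vacuous. A sharper analysis would not help. The best slate is unlikely ever to be tried, so every agent can have linear Bayes regret. It still makes sense to ask whether an agent can do almost as well as if it had been told the item parameters.

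**Drug design:** Candidates are screened in a cheap assay and only a few enter a costly trial. Knowing the effects of the components would tell us which candidates to screen. However, some of these effects may show up only in trials. It is then unclear whether they can be learned cheaply.

Both examples concern the difference between the optimal Bayes regrets with unknown and with known effects. We call it the *price of unknown effects*. An upper bound with two terms does not isolate this difference, because the informed agent may do much better than its own term suggests.

Our contributions are the following. **1)** We give a reduction, `Shadow`, that runs an arbitrary informed policy without knowing the effects. It loses $\tilde O\big((L\min\{L,\log K\})^{1/3}n^{2/3}\big)$ in a single run, however large $K$ is. **2)** We prove a matching lower bound on slate problems. The exponent $2/3$ is necessary already with three effects and two contexts. **3)** We show that contexts cause this exponent when the horizon is geometric. Without them, an algorithm based on Gittins indices attains the optimal $\sqrt n$ rate.

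To our knowledge, these are the first guarantees against the informed Bayes-optimal agent in this model that remain nontrivial when $K\gg n$.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $P^+$ for the pseudoinverse. The symbol $\lesssim$ hides factors that depend only on the noise level $\sigma$. In our results, $\tilde O$ hides powers of $\log n$ but not of $\log K$.

### 2.1 Mixed-Effect Linear Bandit

Action $i\in[K]$ has known mixing weights $b_i\in\mathbb R^L$. Let $\Gamma_i=b_i^\top\otimes I_d$, and stack the effect parameters in $\Psi_*\in\mathbb R^{Ld}$. The model is

$$\Psi_*\sim\mathcal N(\mu_\Psi,\Sigma_\Psi),\qquad \theta_{*,i}\mid\Psi_*\sim\mathcal N(\Gamma_i\Psi_*,\Sigma_{0,i}),\qquad Y_t\sim\mathcal N(X_t^\top\theta_{*,A_t},\sigma^2).$$

Here $X_t$, $A_t$ and $Y_t$ are the context, action and reward in round $t$. The $\theta_{*,i}$ are independent given $\Psi_*$. The hyperparameters are known, and covariances may be singular.

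We normalize $\|b_i\|\le1$, $\Sigma_\Psi\preceq I$ and $\Sigma_{0,i}\preceq I$. Contexts are i.i.d. and independent of everything else, with $\|X_t\|\le1$ and $\mathbb E X_tX_t^\top\succeq\lambda I$ for some $\lambda>0$. Let $R\ge1$ be an upper bound on $\mathbb E\max_i\|\Gamma_i\Psi_*\|$, and set

$$\Lambda=\min\{Ld,\log 2K\},\qquad \iota=\log(3dn).$$

### 2.2 Notion of Optimality

The horizon $T$ is either *fixed* at $n$, or *geometric* with mean $n\ge2$, independent of everything else and not announced. The latter is equivalent to discounting by $\gamma=1-1/n$. The value of a policy $\pi$ is $V(\pi)=\mathbb E\sum_{t\le T}X_t^\top\theta_{*,A_t}$.

A policy is *informed* if it is given $\Psi_*$ before the first round. It must still learn the action parameters. The price of unknown effects is

$$\mathcal P(n)=\sup_{\pi\text{ informed}}V(\pi)-\sup_{\pi\text{ uninformed}}V(\pi),$$

which equals the difference between the two optimal Bayes regrets.

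## 3 ALGORITHM

### 3.1 Posterior Derivations

Let $H_t$ be the history before round $t$. Let $G_{t,i}=\sigma^{-2}\sum X_rX_r^\top$ and $B_{t,i}=\sigma^{-2}\sum Y_rX_r$, with sums over $r<t$ such that $A_r=i$. We restate the posteriors of Aouali et al. (2023) in a form that allows singular covariances. Given $H_t$ and $\Psi_*=\Psi$, the action parameters are independent with laws $\mathcal N(\tilde\mu_{t,i}(\Psi),\tilde\Sigma_{t,i})$, where

$$J_{t,i}=(I+\Sigma_{0,i}G_{t,i})^{-1},\qquad \tilde\Sigma_{t,i}=J_{t,i}\Sigma_{0,i},\qquad \tilde\mu_{t,i}(\Psi)=J_{t,i}\Gamma_i\Psi+\tilde\Sigma_{t,i}B_{t,i}.$$

The effect posterior is $Q_t=\mathcal N(\bar\mu_t,\bar\Sigma_t)$. Given $H_t$ alone, $\theta_{*,i}$ has mean $\hat\mu_{t,i}=\tilde\mu_{t,i}(\bar\mu_t)$ and covariance $\tilde\Sigma_{t,i}+D_{t,i}$, where

$$D_{t,i}=J_{t,i}\Gamma_i\bar\Sigma_t\Gamma_i^\top J_{t,i}^\top$$

is the uncertainty due to the effects. All covariances are functions of past contexts and actions only. Define

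$$s_t^2=\sigma^2+X_t^\top\tilde\Sigma_{t,A_t}X_t,\qquad w_t^2=X_t^\top D_{t,A_t}X_t,\qquad \hat s_t^2=s_t^2+w_t^2\le\sigma^2+2.$$

For an uninformed agent, the *innovation* $Z_t=(Y_t-X_t^\top\hat\mu_{t,A_t})/\hat s_t$ is standard normal given everything that it knows before seeing $Y_t$. Gaussian conditioning gives

$$\bar\mu_{t+1}=\bar\mu_t+h_tZ_t,\qquad \bar\Sigma_{t+1}=\bar\Sigma_t-h_th_t^\top,\qquad \hat\mu_{t+1,i}=\hat\mu_{t,i}+\hat q_{t,i}Z_t,$$

with gains

$$h_t=\frac{\bar\Sigma_t\Gamma_{A_t}^\top J_{t,A_t}^\top X_t}{\hat s_t},\qquad q_{t,i}=\mathbb 1\{A_t=i\}\frac{\tilde\Sigma_{t,i}X_t}{s_t},\qquad \hat q_{t,i}=\frac{s_t}{\hat s_t}q_{t,i}+J_{t,i}\Gamma_ih_t. \tag{1}$$

An informed agent updates its mean of $\theta_{*,i}$ by $q_{t,i}$ times its own innovation. The outer products of the gains are covariance decrements, so

$$\textstyle\sum_t q_{t,i}q_{t,i}^\top\preceq I,\qquad \sum_t\hat q_{t,i}\hat q_{t,i}^\top\preceq2I. \tag{2}$$

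### 3.2 Mixed-Effect Linear Bandit

The obvious approach is to hand an estimate of $\Psi_*$ to an informed policy $\pi$. But $\pi$ can detect an estimation error much larger than $n^{-1/2}$, and nothing constrains its behavior afterwards. We therefore also modify the rewards, so that they have exactly the law that $\pi$ expects.

> **Algorithm 1:** `Shadow`$(\pi,\varepsilon)$. In each round $t$:
>
> 1. If some action has $\|D_{t,i}\|>\varepsilon^2$, take the first such action. This is a *calibration round*, and $\pi$ does not see it.
> 2. Otherwise the round is *delegated*. In the first delegated round, denoted by $\tau$, draw $\Psi'\sim Q_\tau$, give it to $\pi$, and set $\mu'_{\tau,i}=\tilde\mu_{\tau,i}(\Psi')$. In every delegated round, pass $X_t$ to $\pi$ and take its action.
> 3. Observe $Y_t$, compute $Z_t$, and update the posteriors.
> 4. If $t\ge\tau$, set $Y'_t=X_t^\top\mu'_{t,A_t}+s_tZ_t$ and $\mu'_{t+1,i}=\mu'_{t,i}+q_{t,i}Z_t$. If the round is delegated, report $Y'_t$ to $\pi$.

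### 3.3 Mixed-Effect Multi-Armed Bandit

Let $d=1$, $X_t=1$, and let the horizon be geometric. Write $v_{t,i}=\tilde\Sigma_{t,i}$ and $w_{t,i}=\sqrt{D_{t,i}}\le1$. The *Gittins index* of an action with $\theta\sim\mathcal N(m,v)$ is the number $c$ such that

$$\sup_k\mathbb E\sum_{j=0}^{k-1}\gamma^j(\theta-c)=0,$$

where $k\ge1$ ranges over stopping times of the action's rewards. It has the form $m+g(v)$ with $g\ge0$. Let $\beta=C_0\sqrt{\Lambda+\iota}$. The absolute constants $C_0\ge1$ and $c_0\le1$ are fixed in Appendix D.

> **Algorithm 2:** `meGI`. Repeat the following *session*, where $t$ is its first round:
>
> 1. Choose $i$ that maximizes $\hat\mu_{t,i}+\beta w_{t,i}+g(v_{t,i})$.
> 2. Set $v=v_{t,i}$, $w=w_{t,i}$, $m=\hat\mu_{t,i}-\beta w$ and $c=m+g(v)$.
> 3. If $\beta w\ge c_0\sqrt{v/\iota}$, take $i$ once.
> 4. Otherwise take $i$ repeatedly, updating the pessimistic prior $\mathcal N(m,v)$ with the rewards of this session. Stop when the updated index is at most $c$.

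### 3.4 Computational Complexity

From round $\tau$ on, only the most recent action can exceed the threshold in `Shadow` (see the proof of Lemma 3). Shadow means need to be stored only for actions that were taken. The overhead per round on top of $\pi$ is then polynomial in $L$ and $d$ and independent of $K$. Each round before $\tau$, and each session of `meGI`, needs one scan over the actions. The function $g$ comes from a one-armed stopping problem that does not involve $K$ or $L$.

## 4 ANALYSIS

We state the results, interpret them, and outline the proofs. Complete proofs are in the supplementary material.

### 4.1 Main Results

**Theorem 1.** *For either horizon, every informed policy $\pi$, and every $\varepsilon>0$,*

$$V(\pi)-V(\texttt{Shadow}(\pi,\varepsilon))\lesssim\frac{(R+\sqrt{d+\iota})\,Ld\iota}{\lambda\varepsilon^2}+n\varepsilon\sqrt{\Lambda+d\iota^3/\lambda}.$$

*For fixed $d$, $\lambda$ and $\sigma$, balancing the two terms gives $\mathcal P(n)=\tilde O\big((RL\Lambda)^{1/3}n^{2/3}\big)$.*

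**Theorem 2.** *There are absolute constants $\sigma,\lambda,c,C>0$ with the following property. Let $d=2$, let $n$ be sufficiently large, and let $K\ge n^3$ and $L\ge3$ satisfy $L\Lambda\le n/\log^4n$. Then some instance with $R\le C\sqrt{\log n}$ has, for either horizon,*

$$\mathcal P(n)\ge c\,(L\Lambda)^{1/3}n^{2/3}/\log^{7/3}n.$$

**Theorem 3.** *In the setting of Section 3.3, every informed policy $\pi$ satisfies*

$$V(\pi)-V(\texttt{meGI})\lesssim\iota^{5/2}\sqrt{nL(\Lambda+\iota)}.$$

*Conversely, for $\sigma=1$ and $n,K,L$ as in Theorem 2, some instance has $\mathcal P(n)\gtrsim\sqrt{nL\Lambda}/\log^{3/2}n$.*

### 4.2 Benefits and Limits of Structure

Theorems 1 and 2 match in $n$, $L$ and $K$ simultaneously. In ad placement with $L\le n$ and $R=\tilde O(1)$, the price is $\tilde O((LM)^{1/3}n^{2/3})$. Up to logarithms, it is negligible once $n\gg LM$, whereas the earlier bound needs $n\gg L^M$. Theorem 1 also separates two design problems. One may design any policy for independent actions with known priors, and then transfer it to the mixed-effect model.

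Theorem 2 limits this separation. Earlier analyses charge $\sqrt{n\sum_tw_t^2}$ to the effects, and this is $\tilde O(\sqrt{nLd})$ on all our instances (Lemma 1). The actual price can be polynomially larger. This is consistent with the earlier theorems, whose action term hides the difference when $K$ is large.

Informed agents can do whatever uninformed ones can. Hence `meGI` is also within the error in Theorem 3 of the Bayes-optimal policy for the correlated prior.

### 4.3 Sketch of the Proofs

For Theorem 1, $\pi$ runs in an exact copy of its own model, so only the gap $\mu'_{t,i}-\hat\mu_{t,i}$ matters. Both means are driven by the same innovations. Their gap is therefore a martingale, and calibration keeps its total quadratic variation at $\tilde O(\varepsilon^2)$. There are $\tilde O(L/\varepsilon^2)$ calibration rounds.

For Theorem 2, we formalize the drug design example. Screening reveals nothing about the effects. The winning candidate is used in many rounds, but its own deviation masks the effects, so it yields only one noisy sample of them. Each further sample requires a costly test. We never solve the informed problem. Instead, we show how an informed agent can improve on any given uninformed one.

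For Theorem 3, pessimism ensures that a session earns at least $c$ per discounted round, and optimism ensures that $c$ is within $2\beta w$ of the best true index. The main step is to bound the expected length of a session, so that its initial width $w$ can be charged to the widths inside it.

## 5 RELATED WORK

Hierarchical TS has been analyzed by Basu et al. (2021), Hong et al. (2022), Aouali et al. (2023) and Aouali (2026). We use their covariance decomposition and log-determinant argument. The closest in aim is Wan et al. (2023), who split a regret bound into a $\sqrt n$ term for the unknown shared parameter and a bound for TS with that parameter known. These bounds grow polynomially with the number of actions, items or tasks, and do not isolate the gap to the informed agent's actual value.

Meta-learning does study that gap, typically for TS and across many separate episodes (Kveton et al., 2021; Bastani et al., 2022; Peleg et al., 2022). Simchowitz et al. (2021) bound the loss from a wrong prior by the squared horizon times a total variation distance, for a class of stable algorithms. In our setting an error of size $\varepsilon$ can shift $K$ independent priors, so this distance can be near one once $K\varepsilon^2\gg1$. Many-armed bandits (Berry et al., 1997) and satisficing (Russo and Van Roy, 2022) address $K\gg n$ with other benchmarks.

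Driving two processes by the same innovations is the Knothe–Rosenblatt, or synchronous, coupling. Gunasingam and Wong (2024) study it for Gaussian processes. We use it as an algorithm and control its error under adaptive designs. Exploring whenever uncertainty exceeds a threshold follows Kearns and Singh (2002). The exponent $2/3$ for costly information is familiar from partial monitoring (Bartók et al., 2014), although here every reward is observed. Theorem 3 builds on Gittins (1979) and the prevailing charges of Weber (1992). Its lower bound is the usual linear bandit rate and is included for completeness.

## 6 CONCLUSIONS

Unknown effects cost $n^{2/3}$ in mixed-effect contextual bandits, with at most logarithmic dependence on the number of actions. Under discounting, removing the contexts lowers the cost to $\sqrt n$.

Several questions remain. We have not optimized the dependence on $d$, $\lambda$ and $R$. Our lower bound uses a small constant noise level and a known control action. For a fixed horizon without contexts, we only place the worst-case price between $\sqrt n$ and $n^{2/3}$. Unknown covariances and non-Gaussian rewards are also open.

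---

# Supplementary Materials

## ORGANIZATION

Appendix A collects tools. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A PRELIMINARIES

Let $\phi$ and $\bar\Phi$ be the density and upper tail of $Z\sim\mathcal N(0,1)$, and let $F(y)=\mathbb E(Z-y)_+$. We use the following standard facts.

**(a)** For $y\ge0$, $F(y)\le e^{-y^2/2}$ and $\bar\Phi(y)\le2\phi(y)/(1+y)$. As $y\to\infty$, $F(y)\sim\bar\Phi(y)/y$ and $\bar\Phi(y+c/y)\sim e^{-c}\bar\Phi(y)$, uniformly for bounded $c$.

**(b)** Let $\xi$ be the largest absolute value of $K$ centered jointly Gaussian variables with variances at most one that span at most $Ld$ dimensions. Then $\mathbb E\xi^2\le C\Lambda$ for an absolute constant $C$, and $\mathbb P(\xi>\mathbb E\xi+y)\le e^{-y^2/2}$.

**(c)** Let a martingale start at zero and have increments $c_rZ_r$, where $Z_r$ is standard normal given $c_r$ and the past, and $\sum_rc_r^2\le v$. It ever exceeds $y>0$ with probability at most $e^{-y^2/(2v)}$. Hence the expected largest absolute value of $n$ such martingales is $\lesssim\sqrt{v\iota}$.

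**(d)** (Tropp, 2012.) The sum of $k$ independent copies of $X_tX_t^\top$ has smallest eigenvalue at least $k\lambda/2$, except with probability $de^{-k\lambda/8}$.

**Lemma 1.** *Let $\Gamma$ have $Ld$ columns and rank at most $p$, and let $P_t=\Gamma\bar\Sigma_t\Gamma^\top$. For every sequence of contexts and actions,*

$$\sum_{t\le n}(\Gamma h_t)^\top P_t^+(\Gamma h_t)\le p\log(1+n/\sigma^2).$$

*In particular, $\sum_{t\le n}w_t^2\le(\sigma^2+2)Ld\log(1+n/\sigma^2)$.*

*Proof.* For a fixed design, the rewards are linear measurements of $\Psi_*$ with rows of norm at most one and noise covariance at least $\sigma^2I$. Their information matrix is at most $n\sigma^{-2}I$. Since $\Sigma_\Psi\preceq I$,

$$\Sigma_\Psi/(1+n/\sigma^2)\preceq\bar\Sigma_t\preceq\Sigma_\Psi\qquad\text{for }t\le n+1.$$

Thus all $P_t$ have the same range, which contains $\Gamma h_t$. On this range, $\det P_{t+1}=\big(1-(\Gamma h_t)^\top P_t^+(\Gamma h_t)\big)\det P_t$. Apply $x\le-\log(1-x)$ and telescope. For $\Gamma=I$, the summand is $w_t^2/\hat s_t^2$. ∎

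## B PROOF OF THEOREM 1

We take $T=n$. `Shadow` does not use the horizon, so the geometric case follows by applying the bound to each value of $T$ and averaging.

Let $\mathcal F_t$ contain $H_t$, the random seed of $\pi$, and, if $t\ge\tau$, the sample $\Psi'$. The posterior given $\mathcal F_t$ is the same as given $H_t$. Define a *reference run* that uses the same calibration rule but gives $\pi$ the true $\Psi_*$ and the true rewards. Denote its value by $V^{\rm ref}$, and let $e_{t,i}=\mu'_{t,i}-\hat\mu_{t,i}$.

### B.1 Reduction to the Gap Between Means

**Lemma 2.** *We have*

$$V^{\rm ref}-V(\texttt{Shadow})=\mathbb E\sum_{t=\tau}^nX_t^\top e_{t,A_t},\qquad V(\pi)-V^{\rm ref}\lesssim\frac{(R+\sqrt{d+\iota})Ld\iota}{\lambda\varepsilon^2}+1.$$

*Proof.* Set $Y'_t=Y_t$ for $t<\tau$. We claim that $(\Psi',(X_t,A_t,Y'_t)_t)$ has the same law as $(\Psi_*,(X_t,A_t,Y_t)_t)$ in the reference run.

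The runs agree before $\tau$, and $(H_\tau,\Psi')$ has the law of $(H_\tau,\Psi_*)$. Afterwards, actions are chosen by the same rule, because calibration depends only on past contexts and actions. By induction, $\mu'_{t,i}$ is the informed posterior mean computed from $\Psi'$ and the rewards $Y'$. Since $Z_t$ is conditionally standard normal, $Y'_t$ has the informed predictive law $\mathcal N(X_t^\top\mu'_{t,A_t},s_t^2)$. This proves the claim.

Rounds $t\ge\tau$ therefore contribute $\mathbb E\sum X_t^\top\mu'_{t,A_t}$ to $V^{\rm ref}$. They contribute $\mathbb E\sum X_t^\top\hat\mu_{t,A_t}$ to $V(\texttt{Shadow})$, which gives the identity.

Now let $N$ count the calibration rounds of the reference run. In such a round, $A_t$ is fixed before $X_t$ is drawn. So the conditional mean of $w_t^2$ is at least $\lambda\operatorname{tr}D_{t,A_t}\ge\lambda\varepsilon^2$, and Lemma 1 gives $\mathbb EN\lesssim Ld\iota/(\lambda\varepsilon^2)$.

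Delegation is also decided before $X_t$ is drawn, so the delegated rounds form an ordinary run of $\pi$. Continue this run for $N$ more rounds. Then $V(\pi)-V^{\rm ref}\le2\mathbb E[NW]$, where $W$ is the largest $\|\theta_{*,i}\|$ among the at most $2n$ actions taken.

When an action is first taken, its deviation $\theta_{*,i}-\Gamma_i\Psi_*$ is $\mathcal N(0,\Sigma_{0,i})$ given the past. Moreover, $\Psi\mapsto\max_i\|\Gamma_i\Psi\|$ is 1-Lipschitz. By Gaussian concentration,

$$\mathbb P(W>R+\sqrt d+2y)\le(2n+1)e^{-y^2/2}.$$

With $R'=R+\sqrt d+4\sqrt\iota$, we get $\mathbb E[NW]\le R'\,\mathbb EN+n\mathbb E(W-R')_+\le R'\,\mathbb EN+1$. ∎

### B.2 Uncertainty After Calibration

Taking action $i$ can increase $D_{t,i}$, so we need to bound the overshoot.

**Lemma 3.** *There is a deterministic $\bar\varepsilon^2\lesssim\varepsilon^2\iota/\lambda$ such that, with probability at least $1-1/n$, $\|D_{t,i}\|\le\bar\varepsilon^2$ for all $i$ and all $\tau\le t\le n$.*

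*Proof.* If $A_r\ne i$, then $D_{r+1,i}\preceq D_{r,i}$. No action exceeds the threshold in round $\tau$, and an action that alone exceeds it is taken. By induction, only $A_r$ can exceed it in round $r+1$, for all $r\ge\tau$.

Fix $i$ and $t$, and let $t_0\in[\tau,t]$ be the last round with $\|D_{t_0,i}\|\le\varepsilon^2$. Then $i$ is taken in all rounds $t_0,\dots,t-1$. Put $S=\tilde\Sigma_{t_0,i}\preceq I$ and $G=G_{t,i}-G_{t_0,i}$. We have $J_{t,i}=(I+SG)^{-1}J_{t_0,i}$ and $\bar\Sigma_t\preceq\bar\Sigma_{t_0}$, so

$$\|D_{t,i}\|\le\|(I+SG)^{-1}\|^2\varepsilon^2.$$

Suppose that $t-t_0<24\iota/\lambda$. With $U=S^{1/2}G^{1/2}$, the Woodbury identity gives

$$(I+SG)^{-1}=I-S^{1/2}U(I+U^\top U)^{-1}G^{1/2}.$$

Its norm is at most $1+\|G\|^{1/2}/2\lesssim\sqrt{\iota/\lambda}$.

For longer windows, apply (d) to the at most $n^2$ windows of consecutive rounds. With probability at least $1-1/n$, all their Gram matrices have condition number at most $2/\lambda$. Then $(I+SG)^{-1}=G^{-1/2}(I+U^\top U)^{-1}G^{1/2}$ has norm at most $\sqrt{2/\lambda}$. ∎

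### B.3 Regret Proof

**Lemma 4.** *For fixed $t\le n$ and $\|x\|\le1$,*

$$\mathbb E\big[\mathbb 1\{\tau\le t\}\max_ix^\top e_{t,i}\big]\lesssim\varepsilon\sqrt\Lambda+\bar\varepsilon\iota\sqrt d+\sqrt\iota/n.$$

*Proof.* Work on $\{\tau\le t\}$. Let $t_i$ be the first round in $[\tau,t)$ in which $i$ is taken, or $t_i=t$ if there is none. We bound $e_{t_i,i}$ and $e_{t,i}-e_{t_i,i}$ separately.

*Before $t_i$.* We have $e_{t_i,i}=J_{\tau,i}\Gamma_i(\Psi'-\bar\mu_{t_i})$. Let

$$\xi=\mathbb 1\{\tau\le t\}\max_i|x^\top J_{\tau,i}\Gamma_i(\Psi'-\Psi_*)|.$$

Given $H_\tau$, the variables inside the absolute value are centered Gaussians with variances $2x^\top D_{\tau,i}x\le2\varepsilon^2$. By (b), $\mathbb E\xi^2\lesssim\varepsilon^2\Lambda$. Since $\bar\mu_r=\mathbb E[\Psi_*\mid\mathcal F_r]$,

$$\max_ix^\top e_{t_i,i}\le\max_{r\le t}\mathbb E[\xi\mid\mathcal F_r].$$

By Doob's inequality, the right side has expectation $\lesssim\varepsilon\sqrt\Lambda$.

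*After $t_i$.* By (1), $x^\top(e_{r+1,i}-e_{r,i})=c_{r,i}Z_r$, where

$$c_{r,i}=x^\top(q_{r,i}-\hat q_{r,i})=(1-s_r/\hat s_r)\,x^\top q_{r,i}-x^\top J_{r,i}\Gamma_ih_r.$$

Let $\zeta$ be the first round $r\ge\tau$ with $\max_i\|D_{r,i}\|>\bar\varepsilon^2$. For $\tau\le r<\zeta$, we have $0\le1-s_r/\hat s_r\le w_r/\sigma\le\bar\varepsilon/\sigma$. By Cauchy–Schwarz,

$$(x^\top J_{r,i}\Gamma_ih_r)^2\le x^\top D_{r,i}x\cdot(\Gamma_ih_r)^\top(\Gamma_i\bar\Sigma_r\Gamma_i^\top)^+(\Gamma_ih_r).$$

Now (2) and Lemma 1 with $p=d$ give

$$\sum_{\tau\le r<\min\{\zeta,t\}}c_{r,i}^2\lesssim\bar\varepsilon^2d\iota.$$

By (2), we also always have $\sum_rc_{r,i}^2\le6$.

The difference $e_{t,i}-e_{t_i,i}$ vanishes unless $i$ is taken in $[\tau,t)$. Indexing these actions by their order of first use gives at most $n$ martingales. Split each one at $\zeta$. By (c), the first parts contribute $\lesssim\bar\varepsilon\iota\sqrt d$. Applying (c) conditionally on $\mathcal F_\zeta$, the second parts contribute $\lesssim\mathbb P(\zeta\le n)\sqrt\iota\le\sqrt\iota/n$. ∎

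Since $X_t$ is independent of $\mathcal F_t$, Lemma 4 bounds each term of the sum in Lemma 2. Summing over $t$ proves Theorem 1 with an extra term $\sqrt\iota$. This is absorbed by the first term of the theorem if $\varepsilon\le1$, and by the second otherwise. ∎

## C PROOF OF THEOREM 2

All constants in this appendix are absolute. Asymptotic notation refers to $n\to\infty$ and is uniform in the other quantities. Set

$$M=\min\Big\{\Big\lfloor\frac{L-1}2\Big\rfloor,\Big\lfloor\frac{\log K}{3\log n}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{L-1}M\Big\rfloor.$$

Then $M\ge1$, $2\le k<n$, $Mk+1\le L$, $n^2k^M+1\le K$, and

$$L\Lambda/\log n\lesssim M^2k\le n/\log^4n. \tag{3}$$

A *slate* selects one item $j_p\in[k]$ in each slot $p\in[M]$. Let $u=(u_{p,j})$ have i.i.d. standard normal entries. The *gap* of item $(p,j)$ is $\max_{j'}u_{p,j'}-u_{p,j}$.

### C.1 A Testing Inequality

**Lemma 5.** *For each $u$, let $\mathbb P_u$ be a law of nonnegative variables with $\sum_jN_{p,j}=N$ and $\sum_jS_{p,j}=S$ for every $p$, and with $\mathbb E_uN^2\le2n^2$. Suppose that*

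$$\mathrm{KL}(\mathbb P_u\|\mathbb P_{u'})\le(\nu/M)^2(u_{p,j}-u'_{p,j})^2\,\mathbb E_uS_{p,j}$$

*whenever $u$ and $u'$ differ only in entry $(p,j)$. Let $\mathcal L=M^{-1}\mathbb E\sum_{p,j}\mathrm{gap}_{p,j}N_{p,j}$, where $\mathbb E$ also averages over $u$. Then there is a law $\omega$, whose density with respect to the law of $u$ is at most an absolute constant, such that*

$$\mathbb E_{u\sim\omega}\mathbb E_uN\lesssim\sqrt{\log n}\,\Big(\mathcal L+n\nu\sqrt{\mathbb ES/(M^2k)}\Big).$$

*Proof.* Let $z=\bar\Phi^{-1}(1/k)\in[0,\sqrt{2\log n}]$ and $\delta=1/(1+z)$. Draw $(p,j)$ uniformly. Draw all other entries of $u$ conditionally on $\max_{j'\ne j}u_{p,j'}\in[-1,z]$, an event of probability at least $e^{-1}-\bar\Phi(1)>0.2$. Complete them to $u^+$ and $u^-$ by drawing entry $(p,j)$ from the standard normal conditioned on $[z+\delta,z+2\delta]$ and on $[-3,-2]$, respectively.

Given $(p,j)$, the density of $u^-$ is bounded. By (a), the first interval has probability at least $e^{-4}\delta\phi(z)\gtrsim1/k$. The supports of $u^+$ for different $j$ are disjoint, so the density of $u^+$ given $p$ is also bounded. Let $\omega$ be the law of $u^+$, and write

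$$\mathbb E_{u^+}N=\mathbb E_{u^+}(N-N_{p,j})+\mathbb E_{u^-}N_{p,j}+(\mathbb E_{u^+}-\mathbb E_{u^-})N_{p,j}.$$

Under $u^+$, the other items of slot $p$ have gaps of at least $\delta$. Under $u^-$, item $j$ has a gap of at least one. So the first two terms average to $\lesssim\mathcal L/\delta$.

For the third term, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give

$$|\mathbb E_Pf-\mathbb E_Qf|^2\le2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathrm{KL}(P\|Q).$$

Hence this term is $\lesssim n(\nu/M)(z+5)\sqrt{\mathbb E_{u^-}S_{p,j}}$. The average of $\mathbb E_{u^-}S_{p,j}$ is $\lesssim\mathbb ES/k$, and Jensen's inequality concludes the proof. ∎

### C.2 The Instance

Let $\rho=1/8$, $\eta=1/200$ and $\sigma=\eta\rho$. Let $a$ solve $nF(a)=a/4$, so that $a^2\sim2\log n$. Set $\nu=(M^2k/n)^{1/3}/a$.

- **Contexts.** The *screening* context $(\eta,0)$ and the *payoff* context $(\sqrt{1-\rho^2},\rho)$ are equally likely.
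- **Effects.** Item $(p,j)$ has effect parameter $(0,\nu u_{p,j}/\sqrt M)$.
- **Candidates.** Each slate corresponds to $n^2$ actions, called candidates. They have weights $1/\sqrt M$ on the slate's items and $\Sigma_{0,i}=I$.
- **Control.** One action has a known parameter, carried by one deterministic effect. Its first coordinate is $3a$ and its mean reward in the payoff context is $a$.

Pad the instance with copies of the control and with unused effects. The assumptions of Section 2.1 hold with constant $\lambda$ and $R=O(a)$.

We replace $T$ by $\min\{T,n^2\}$. This changes every value by $o(1)$, because $\mathbb E(T-n^2)_+\le ne^{-n}$ and $\mathbb E\max_i\|\theta_{*,i}\|$ is polynomially bounded. For either horizon, $\mathbb ET^2\le2n^2$, and the expected number of remaining rounds never exceeds $n$.

For candidate $i$, let $\alpha_i$ be the first coordinate of $\theta_{*,i}$ and $f_i$ its mean reward in the payoff context. Given $u$,

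$$\alpha_i\sim\mathcal N(0,1),\qquad f_i\sim\mathcal N(\bar f_i,1),\qquad \bar f_i=\frac{\rho\nu}M\sum_pu_{p,j_p}.$$

Call $u$ *typical* if $\|u\|_\infty\le3a$. This fails with probability $o(1/n)$. For typical $u$, (3) gives $|\bar f_i|=o(1/a)$, and the following facts hold under any policy.

**(i)** At most $n$ candidates are used in expectation. Hence the sum of $(\alpha_{A_t}-3a)_++(f_{A_t}-3a)_+$ over the rounds that use a candidate has expectation at most $2n^2F(2a)=o(1)$.

**(ii)** Let $\hat f_i$ be the posterior mean of $f_i$ given $u$ and the history. Call $i$ *promising* when $\hat f_i>3a/4$. By (c) with $v=1$, a newly used candidate ever becomes promising with probability at most $n^{-9/16+o(1)}$. So the expected number that do is $o(\sqrt n)$.

**(iii)** Once $i$ has been screened, the posterior variance of $f_i$ given $u$ is at most $\sigma^2/\eta^2+\rho^2=1/32$.

The *surplus* of a policy is its expected reward given $u$, minus that of always taking the control. Let $U^*(u)$ be the optimal informed surplus.

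**Lemma 6.** *For typical $u$, $U^*(u)\ge n/(50a)$.*

*Proof.* Screen $\lfloor n/a^2\rfloor$ new candidates once each. Then take each promising one in $\lceil a^4\rceil$ payoff rounds. Finally, if the largest $\hat f_i$ exceeds $a$, take that candidate in all remaining payoff rounds. Take the control in all other rounds.

Screening costs at most $3a\eta\cdot n/a^2=0.015\,n/a$ in expectation. By (ii), the second stage costs $o(n/a)$, and the first two stages need $o(n)$ rounds with probability $1-o(1)$.

By (a), $\mathbb P_u(f_i\ge a+1/a)\sim a^2/(4en)$. So some screened candidate has $f_i\ge a+1/a$ with probability $1-e^{-1/(4e)}-o(1)>0.085$. Consider the first one. Given $f_i$, its posterior mean after screening is Gaussian with mean $\bar f_i+v_0(f_i-\bar f_i)$ and variance at most one, where $v_0\ge31/32$ by (iii). It is therefore promising with probability $1-o(1)$.

Its average reward in the second stage has standard deviation $O(a^{-2})$ and receives posterior weight $1-O(a^{-4})$. So it ends with $\hat f_i\ge a+(1-o(1))/a$, with probability $1-o(1)$.

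The conditional expected surplus of the last stage is never negative. On the above events, this stage has $(1/2-o(1))n$ payoff rounds in expectation. It thus earns at least $0.04\,n/a$, and the lemma follows. ∎

### C.3 Improving an Uninformed Agent

Fix an uninformed agent. Let $\Delta(u)\ge0$ be $U^*(u)$ minus its surplus. It suffices to bound $\bar\Delta=\mathbb E\Delta(u)$ from below.

Let $N$ count the payoff rounds in which the agent takes a candidate. Let $S$ count the distinct candidates taken in these rounds, which we call *tested*. Define $N_{p,j}$ and $S_{p,j}$ in the same way for candidates that contain item $(p,j)$.

**Lemma 7.** *For typical $u$,*

$$\mathbb E_uN\ge\frac n{200a^2}-\Delta(u),\qquad \mathbb E_uS\le\Delta(u)+\sqrt n.$$

*For every $u$, $\ \frac{\rho\nu}M\sum_{p,j}\mathrm{gap}_{p,j}\,\mathbb E_uN_{p,j}\le\Delta(u)$.*

*Proof.* By (i), the agent's surplus is at most $2a\,\mathbb E_uN+o(1)$. With Lemma 6, this gives the first claim.

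For the second claim, an informed policy simulates the agent. If the agent is about to test $i$ for the first time and $i$ is not promising, the policy *retires* $i$. It draws a copy of $\theta_{*,i}$ from the posterior given $u$ and the simulated history. From then on, whenever the agent asks for $i$, the policy takes the control and reports a reward generated from the copy. The simulated run has the same law as a true run.

Up to the total error $o(1)$ from (i), the conditional expected gain from each retirement is at least

$$a-\hat f_i-n\,\mathbb E[(f_i-a)_+\mid u,\text{history}].$$

Here $a-\hat f_i$ is the gain in the current round, and the last term bounds the loss in all later payoff rounds. There are two cases.

- If $i$ was never screened, the gain is at least $a-\bar f_i-nF(a-\bar f_i)=(3/4-o(1))a$.
- If $i$ was screened, (iii) and (a) bound the conditional expectation by $e^{-a^2}$, so the gain is at least $a/4-o(1)$.

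In both cases the gain exceeds one. Thus at most $\Delta(u)+o(1)$ candidates are retired in expectation. Every other tested candidate was promising, and (ii) gives the second claim.

For the third claim, the informed policy replaces each new candidate requested by the agent with an unused candidate of the best slate. Before reporting a payoff reward, it subtracts the known difference between the two values of $\bar f$. The simulated run again has the correct law, and the gain is exactly the stated sum. ∎

### C.4 Conclusion of the Proof

We verify the hypothesis of Lemma 5. Enlarge the history by revealing $\alpha_i$ when $i$ is first used, and the second coordinate of $\theta_{*,i}$ when $i$ is first tested. Screening rewards do not depend on the second coordinate. So these second coordinates are the only observations whose conditional laws depend on $u$. They have unit variance and means $\frac\nu M\sum_pu_{p,j_p}$. The chain rule and data processing give the required KL bound.

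By Lemma 7,

$$\mathcal L\le\frac{\bar\Delta}{\rho\nu},\qquad \mathbb ES\le\bar\Delta+2\sqrt n,\qquad \mathbb E_{u\sim\omega}\mathbb E_uN\ge\frac{(1-o(1))n}{200a^2}-O(\bar\Delta).$$

Since $a/\nu\ge1$, Lemma 5 yields

$$\frac n{a^2}\lesssim\frac{a\bar\Delta}\nu+an\nu\sqrt{\frac{\bar\Delta+\sqrt n}{M^2k}}.$$

Therefore $\bar\Delta\gtrsim n\nu/a^3$ or $\bar\Delta+\sqrt n\gtrsim M^2k/(a^6\nu^2)$. Both right sides equal $(M^2k)^{1/3}n^{2/3}/a^4$, which dominates $\sqrt n$. Theorem 2 now follows from (3). ∎

## D PROOF OF THEOREM 3

### D.1 Decomposition into Sessions

We use two classical facts about discounted bandits with independent actions (Gittins, 1979; Weber, 1992; Lattimore and Szepesvári, 2020, Chapter 35).

First, the supremum that defines an index $c$ is attained by stopping as soon as the updated index is at most $c$.

Second, give each action its own infinite reward sequence and form the running minima of its indices along that sequence. Merge these $K$ nonincreasing sequences greedily into $c_{(1)}\ge c_{(2)}\ge\cdots$. Then the optimal value is $\mathbb E\sum_t\gamma^{t-1}c_{(t)}$. We apply this conditionally on $\Psi_*$.

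We also need that

$$g(v)\le\sqrt{2v\iota}. \tag{4}$$

Indeed, for $v>0$ and $y=g(v)/\sqrt v$, the definition of the index implies $0\le-y+nF(y)$. By (a), this fails for $y>\sqrt{2\iota}$.

Run `meGI` on the same reward sequences. Let $c_t^*=\max_j\big(\tilde\mu_{t,j}(\Psi_*)+g(v_{t,j})\big)$ be the largest informed index in round $t$. Only $t-1$ rewards have been used, so $c_t^*\ge c_{(t)}\ge c_{(t')}$ for all $t'\ge t$.

For a session that starts in round $t$, let $\theta$ be the parameter of its action, $k\le\infty$ its length, and $\kappa=\sum_{j<k}\gamma^j\le n$. Then

$$V(\pi)-V(\texttt{meGI})\le\mathbb E\sum_{\rm sessions}\gamma^{t-1}\kappa\,(c_t^*-\theta). \tag{5}$$

Let $\xi_t=\max_j|\tilde\mu_{t,j}(\Psi_*)-\hat\mu_{t,j}|/w_{t,j}$, with $0/0=0$. By (b), we can choose $C_0$ so that $\mathbb E[\xi_t\mathbb 1\{\xi_t>\beta\}\mid H_t]\le n^{-2}$. When $\xi_t>\beta$, the choice of action and (4) give

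$$\mathbb E[(c_t^*-\theta)_+\mid\Psi_*,H_t]\le\beta+\sqrt{2\iota}+2\xi_t+1\lesssim\xi_t.$$

So all sessions with $\xi_t>\beta$ together contribute $\lesssim1$ to (5).

### D.2 Regret of One Session

**Lemma 8.** *Condition on $(\Psi_*,H_t)$ at the start of a session, and suppose that $\xi_t\le\beta$. Then*

$$\mathbb E[\kappa(c_t^*-\theta)]\lesssim\beta\iota^2\,\mathbb E\sum_{j<k}\gamma^jw_{t+j}.$$

*Proof.* We have $c_t^*\le c+2\beta w$ and $\theta\sim\mathcal N(m+\delta,v)$ for some $0\le\delta\le2\beta w$. Put $r=\sqrt{v/\iota}$.

If $\beta w\ge c_0r$, the session has one round. By (4), its regret is at most $2\beta w+g(v)\lesssim\beta\iota w$.

Now suppose that $\beta w<c_0r$. The function $\mathbb E[\kappa\mid\theta]$ is nondecreasing, because higher rewards can only delay stopping. We claim that

$$0\le\mathbb E[(\theta-c)\kappa]\le\delta\,\mathbb E\kappa. \tag{6}$$

The upper bound holds because the true index is $c+\delta$. For the lower bound, the same expectation is zero under the pessimistic prior. The likelihood ratio $\ell(\theta)$ of the true prior to the pessimistic one is nondecreasing, so $(\theta-c)\ell(\theta)\ge(\theta-c)\ell(c)$. This proves (6). The regret of the session is therefore at most $2\beta w\,\mathbb E\kappa$.

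It remains to bound $\mathbb E\kappa$. By (4) and $\delta\le2r$, we have $|c-\mathbb E\theta|\le4\sqrt{v\iota}$. So the density of $\theta$ varies by at most an absolute factor on $[c-r,c+3r]$. By monotonicity, the contribution of $\theta\in[c-r,c+r]$ to $\mathbb E\kappa$ is at most this factor times that of $\theta\in[c+r,c+3r]$. Hence, for an absolute constant $C_1\ge1$ that does not depend on $c_0$,

$$r\,\mathbb E\kappa\le C_1\mathbb E[|\theta-c|\kappa]\le2C_1\mathbb E[(c-\theta)_+\kappa]+C_1\delta\,\mathbb E\kappa,$$

where the second inequality uses (6). Set $c_0=1/(4C_1)$, so that $C_1\delta\le r/2$. Rearranging and applying Cauchy–Schwarz gives

$$r^2\,\mathbb E\kappa\lesssim\mathbb E[(c-\theta)_+^2\kappa].$$

After $j$ rewards, $\theta$ has posterior variance $v_j=v/(1+jv/\sigma^2)$. If $k>j$, the pessimistic index is at least $c$, and so is the true index. By (4), the conditional mean of $(c-\theta)_+^2$ is then at most $(2\iota+1)v_j$. Consequently,

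$$\mathbb E\kappa\lesssim\iota^2\,\mathbb E\sum_{j<k}\gamma^j\frac{v_j}v.$$

Finally, we compute the widths. Given $H_t$ alone, $\tilde\mu_{t,i}(\Psi_*)$ has variance $w^2$. The average of $j\ge1$ further rewards measures it with noise variance $v+\sigma^2/j$, and it enters $\tilde\mu_{t+j,i}(\Psi_*)$ with weight $v_j/v$. Since $w^2\le v$, for $1\le j<k$,

$$w_{t+j}=w\,\frac{v_j}v\Big(1+\frac{w^2}{v+\sigma^2/j}\Big)^{-1/2}\ge\frac{w\,v_j}{\sqrt2\,v}.$$

The inequality is trivial for $j=0$. The last two displays give the required bound on $2\beta w\,\mathbb E\kappa$. ∎

Substitute Lemma 8 into (5). By Cauchy–Schwarz, Lemma 1 and Jensen's inequality,

$$V(\pi)-V(\texttt{meGI})\lesssim1+\beta\iota^2\,\mathbb E\sum_{t\le T}w_t\le1+\beta\iota^2\sqrt{n\,\mathbb E\sum_{t\le T}w_t^2}\lesssim\iota^{5/2}\sqrt{nL(\Lambda+\iota)}.$$

### D.3 Lower Bound

Take $M$, $k$ and the slates from Appendix C, with scalar effects $\nu u_{p,j}/\sqrt M$, with $\Sigma_{0,i}=0$ and $\sigma=1$, and without a control. Pad with duplicate actions and unused effects. The informed agent always takes the best slate.

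Let $N_{p,j}=S_{p,j}$ count the uses of item $(p,j)$ in the first $n$ rounds of an uninformed agent. Its regret in these rounds is $\nu\mathcal L$, and Lemma 5 applies with $N=S=n$. Choose $\nu=c\sqrt{M^2k/(n\log n)}$ with a small absolute constant $c$. The lemma then gives $\mathcal L\gtrsim n/\sqrt{\log n}$.

The regret in every round is nonnegative, and $\mathbb P(T\ge n)\ge1/4$. By (3),

$$\mathcal P(n)\gtrsim\frac{\sqrt{nM^2k}}{\log n}\gtrsim\frac{\sqrt{nL\Lambda}}{\log^{3/2}n}.\qquad∎$$
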